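# The Sample Cost of Marginal Types in Large-Alphabet Event Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the privacy-preserving detection scheme of Wang and Wong, $K$ sensors each take $t$ measurements from an alphabet of size $n$. A fusion center uses their marginal types to decide whether the Hellinger diameter of the marginal distributions is at most $d_0$ or at least $d_1$. The measurements are i.i.d. in time and arbitrarily dependent across sensors. We ask how $t$ must grow with $n$ for any test based on marginal types to succeed. For fixed $K$ and $d_0$, as $n\to\infty$ and then $d_1-d_0\to0$, there is a sharp threshold at
$$t\sim\frac{K(K-1)}{4}\cdot\frac{n}{d_1-d_0}.$$
The upper bound holds for every fixed gap $d_1-d_0$. With the raw data, or with independent sensors, $o(n)$ measurements suffice. The converse rests on two different mixtures of multivariate Poisson laws that coincide exactly. The matching test is obtained, nonconstructively, from a solution of the planar heat equation. The plug-in Hellinger test does not attain the threshold.

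**Index Terms:** $K$-sample problem, marginal types, unknown dependence, sample complexity, Poisson mixtures.

## I. Introduction

Wang and Wong [1] detect an event by testing whether the measurement distributions of $K$ sensors are close to one another. Their statistic is the Hellinger diameter of the sensors' marginal types, which can be computed from a masked sum. For a fixed alphabet they prove that this reduction of the data preserves the optimal type-I error exponent [1, Theorem 6], although their hypotheses allow any dependence between sensors.

In their spectrum sensing example, however, the alphabet has 128 letters and each sensor takes 360 to 600 measurements, only a few per letter. It is natural to ask whether marginal types remain adequate when the alphabet is comparable to the sample size. We show that they do not, and we determine their exact first-order cost for small gaps $d_1-d_0$.

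### A. Large alphabets

With independent samples, distributions on $n$ letters can be compared long before they can be learned. Testing equality against a fixed separation takes $\Theta(n^{2/3})$ samples [2]–[4]. Estimating the $\ell_1$ distance [5] or the Hellinger distance [6] to a small fixed accuracy takes on the order of $n/\log n$ samples.

These upper bounds survive arbitrary dependence if the raw data are available, because different sensors can be read at different times. Our lower bound is linear in $n$. Thus marginal types lose both the polynomial and the logarithmic saving.

### B. Unknown dependence

Passing to marginal types erases the record of which measurements were simultaneous. In statistics this is known as testing with unordered samples or hidden pairing [7], [8]. The closest work is by Hang, Tang, Wang and Wang [8]. They show that detection at rate $t^{-1/2}$ in a kernel mean distance remains possible under every coupling, and that requiring asymptotically exact size can destroy power at that rate. Our obstruction comes from the growth of the alphabet and applies to every test, however it is calibrated.

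### C. Poisson mixtures and duality

Positive correlation reduces the variance of the difference between two sensors' counts of a letter. A random difference between their mean counts can restore that variance. The analogous ambiguity for normal mixtures over both mean and variance is classical [9]. Here the means must be nonnegative and the match must be exact, because any fixed discrepancy becomes visible across many letters. We obtain an exact match from gamma-type laws on the Lorentz cone, whose Laplace transforms are negative powers of quadratic polynomials [10].

The duality between indistinguishable priors and estimators that sum a function of the counts is developed in [5], [11]. In our problem the expectations of such functions obey a partial differential equation. This lets us find the exact value of the dual problem. We pass from a solution of the equation to a statistic by adapting Malgrange's division argument [12].

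## II. Notation and Assumptions

### A. Basic Notation

The number of sensors $K\ge2$ is fixed, and the alphabet $\mathcal X$ has $n$ letters. The measurement vectors in the $t$ time slots are i.i.d. with an unknown joint distribution $\mathbf p$ on $\mathcal X^K$, whose marginals are $p_1,\dots,p_K$. Sensor $k$ observes the letter $x$ a total of $N_k(x)$ times, so its type is $\tilde Q_k=N_k/t$.

The Hellinger diameter of [1] is
$$d(\mathbf p)=\sum_{k<l}\sum_x\Big(\sqrt{p_k(x)}-\sqrt{p_l(x)}\Big)^2=K(K-1)-2\sum_{k<l}\sum_x\sqrt{p_k(x)p_l(x)}.\tag{1}$$
We write $\kappa=K(K-1)/4$, $[j]=\{1,\dots,j\}$ and $\mathbb R_+=[0,\infty)$.

### B. Poisson Count Model

Let $\mathcal A$ consist of the $2K-1$ sets $\{1\},\dots,\{K\},[2],\dots,[K]$. For $\mathbf w\in\mathbb R_+^{\mathcal A}$, take independent Poisson variables $Z_A$ with means $w_A$, and put $N_k=\sum_{A\ni k}Z_A$. Here $Z_A$ models the number of slots in which exactly the sensors in $A$ observe a given letter. Denote the law of $(N_1,\dots,N_K)$ by $P_{\mathbf w}$, and define
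$$|\mathbf w|=\sum_Aw_A,\qquad \ell_k(\mathbf w)=\sum_{A\ni k}w_A,\qquad h(\mathbf w)=\sum_{k<l}\big(\sqrt{\ell_k}-\sqrt{\ell_l}\big)^2 .$$

The generating function of $P_{\mathbf w}$ is
$$\mathbb E\prod_kz_k^{N_k}=e^{\mathbf w\cdot\mathbf s},\qquad s_A=\prod_{k\in A}z_k-1.\tag{2}$$
Summing the identities $s_{[j+1]}=s_{[j]}+s_{\{j+1\}}+s_{[j]}s_{\{j+1\}}$ shows that every such $\mathbf s$ satisfies
$$s_{[K]}-\sum_{k=1}^Ks_{\{k\}}=\sum_{j=1}^{K-1}s_{[j]}s_{\{j+1\}}.\tag{3}$$
For two sensors we abbreviate the indices $\{1\},\{2\},[2]$ to $1,2,3$.

## III. Event Detection

### A. Problem Formulation

Let $0\le d_0<d_1\le K(K-1)$. As in [1], the hypotheses are $H_0:d(\mathbf p)\le d_0$ and $H_1:d(\mathbf p)\ge d_1$, and $\mu_t$ and $\lambda_t$ are the worst-case error probabilities of the first and second types.

A *marginal-type test* is any decision rule, possibly randomized, that depends on the data only through $(\tilde Q_1,\dots,\tilde Q_K)$. Let $e(n,t)$ be the infimum of $\mu_t+\lambda_t$ over these tests. The *plug-in test* of [1] compares $d(\tilde Q_1,\dots,\tilde Q_K)$ with a threshold.

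### B. Main Result

**Theorem 1.** *Fix $K\ge2$, $0\le d_0<K(K-1)$ and $0<\epsilon<1$. Let $n\to\infty$ with $t=t(n)\geq 1$, and put*
$$t_*=\frac{\kappa n}{d_1-d_0}.$$

*(i) For every fixed $d_1>d_0$, if $t\ge(1+\epsilon)t_*$, then $e(n,t)\to0$.*

*(ii) There is a $\delta=\delta(K,d_0,\epsilon)>0$ such that, if $d_1-d_0\le\delta$ and $t\le(1-\epsilon)t_*$, then $e(n,t)\to1$. In this part $d_1$ may vary with $n$.*

Part (ii) is proved in Section IV and part (i) in Section V. When $n/t\to r$, part (i) resolves every gap larger than $\kappa r$. The plug-in test falls short of this.

**Proposition 2.** *Fix $K$, $d_0$ and $d_1$. Let $n\to\infty$ and $n/t\to r$, where $r>0$ is sufficiently small in terms of $K$ and $d_0$. For any thresholds, the plug-in test has $\liminf(\mu_t+\lambda_t)\ge1$ in each of the following cases:*

*(a) $d_0=0$ and $d_1\le1.6\,\kappa r$;*

*(b) $d_0>0$ and $d_1-d_0\le0.45\sqrt{(K-1)d_0r}$.*

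The proof is in Appendix B. For small gaps, the plug-in test therefore needs at least $1.6\,t_*$ measurements when $d_0=0$. When $d_0>0$, it needs at least order $n/(d_1-d_0)^2$.

Theorem 1 also shows that the sensors can gain by discarding data. Split the slots into $K$ blocks, and let sensor $k$ report the type of block $k$ alone. The retained samples are independent across sensors, and their types are sufficient statistics. For fixed $d_0$, $d_1$ and error level, two known results then apply to each pair of sensors.

- Equality can be tested against $\ell_1$ distance $\varepsilon$ with $O(\max\{n^{2/3}\varepsilon^{-4/3},n^{1/2}\varepsilon^{-2}\})$ samples [4, Theorem 1]. Under $H_1$, some pair has $\ell_1$ distance at least $d_1/\binom K2$. Hence $t=O(n^{2/3})$ suffices when $d_0=0$.
- The squared Hellinger distance can be estimated with vanishing worst-case mean squared error when the sample sizes grow faster than $n/\log n$ [6, Corollary 3]. Hence some $t=o(n)$ suffices for every $d_0$.

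By contrast, the types of the complete sequences require $t=\Theta(n)$ at every sufficiently small fixed gap.

## IV. Converse Analysis

The simplest instance of the obstruction has two sensors. Let $\xi_1,\xi_2$ be independent standard complex Gaussian variables, and consider
$$\mathbf W_0=\big(2|\xi_1|^2,\ 2|\xi_1|^2,\ \tfrac13|\xi_2|^2\big),\qquad \mathbf W_1=\big(|\xi_1|^2,\ |\xi_2|^2,\ \tfrac23|\xi_1+\xi_2|^2\big).$$
The two sensors always have equal means under $\mathbf W_0$, and almost never under $\mathbf W_1$. The reciprocals of $\mathbb Ee^{\mathbf W_0\cdot\mathbf s}$ and $\mathbb Ee^{\mathbf W_1\cdot\mathbf s}$ are
$$(1-2s_1-2s_2)\big(1-\tfrac13s_3\big)\quad\text{and}\quad(1-s_1)(1-s_2)-\tfrac23s_3(2-s_1-s_2).$$
They differ by $s_1+s_2+s_1s_2-s_3$, which vanishes by (3). So the counts have the same law in both cases.

We now construct such a pair for every $K$ with the best constant, and then embed it in the detection problem.

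### A. Matching Priors

**Lemma 3.** *For every $\epsilon>0$ there are integrable random vectors $\mathbf W_0,\mathbf W_1$ in $\mathbb R_+^{\mathcal A}$ such that:*

*(a) $\mathbb EP_{\mathbf W_0}=\mathbb EP_{\mathbf W_1}$;*

*(b) $\ell_1(\mathbf W_0)=\dots=\ell_K(\mathbf W_0)$ almost surely, and all the means $\mathbb E\ell_k(\mathbf W_\theta)$, $\theta\in\{0,1\}$, have a common value $\bar\ell$;*

*(c) $\mathbb Eh(\mathbf W_1)>(1-\epsilon)\kappa$.*

*Proof.* Write (3) as $\mathbf v\cdot\mathbf s=\mathbf s^{\mathsf T}J\mathbf s$, where $J$ is symmetric with zero diagonal. Note that $\ell_k(\mathbf v)=0$ for all $k$.

Let $\mathcal V\subset\mathbb R^{\mathcal A}$ be the subspace on which $\ell_1=\dots=\ell_K$, and let $\Pi$ be the orthogonal projection onto it. The space $\mathcal V^\perp$ consists of the vectors $\boldsymbol\xi(\mathbf a)$ with entries $\sum_{k\in A}a_k$, where $\sum_ka_k=0$. For these vectors,
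$$\boldsymbol\xi(\mathbf a)^{\mathsf T}J\,\boldsymbol\xi(\mathbf a)=\sum_{k<l}a_ka_l=-\tfrac12\sum_ka_k^2.\tag{4}$$
Thus $J$ is negative definite on $\mathcal V^\perp$. Completing the square in the $\mathcal V^\perp$ component gives $J\preceq C\Pi$ for some $C>0$.

*Parameters.* Fix $\gamma\in(0,1)$. Define $\mathbf m_0$ by $m_{0,[j]}=(1-\gamma)/K$ for $j\ge2$, with the singleton entries determined by $\ell_k(\mathbf m_0)=1$. The singleton entries exceed $\gamma$. Hence $\mathbf m_0$ and $\mathbf m_1=\mathbf m_0+\gamma\mathbf v$ both have positive entries and satisfy $\ell_k=1$ for all $k$.

Choose $\sigma>0$ so small that
$$H=\sigma(\mathbf m_0\mathbf m_1^{\mathsf T}+\mathbf m_1\mathbf m_0^{\mathsf T})-\sigma^2(\mathbf m_0\mathbf m_0^{\mathsf T}+\mathbf m_1\mathbf m_1^{\mathsf T}+\Pi)$$
has a positive diagonal. For $\theta\in\{0,1\}$,
$$\mathbf m_\theta\mathbf m_\theta^{\mathsf T}-H=(\mathbf m_\theta-\sigma\mathbf m_{1-\theta})(\mathbf m_\theta-\sigma\mathbf m_{1-\theta})^{\mathsf T}+\sigma^2\mathbf m_\theta\mathbf m_\theta^{\mathsf T}+\sigma^2\Pi\succeq\sigma^2\Pi .$$
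With $\Lambda=2C/\sigma^2$, the matrices
$$\Sigma_0=\mathbf m_0\mathbf m_0^{\mathsf T}-H,\qquad\Sigma_1=\mathbf m_1\mathbf m_1^{\mathsf T}-H-\frac{2\gamma}{\Lambda}J$$
are therefore positive semidefinite. They satisfy $(\Sigma_\theta)_{AA}<m_{\theta,A}^2$, and the range of $\Sigma_0$ lies in $\mathcal V$.

*The priors.* Let $M\ge K$ be an integer. Let $\mathbf U$ consist of the first $2K-1$ coordinates of a uniform point on the unit sphere of $\mathbb R^{2M+1}$. Let $\Gamma$ be an independent gamma variable of shape $2M$ and unit scale. Put
$$\mathbf W_\theta=\Lambda\Gamma\big(\mathbf m_\theta+\Sigma_\theta^{1/2}\mathbf U\big).$$
The entries are positive, because $|(\Sigma_\theta^{1/2}\mathbf U)_A|\le\sqrt{(\Sigma_\theta)_{AA}}<m_{\theta,A}$. Also $\mathbf W_0\in\mathcal V$ and $\mathbb E\ell_k(\mathbf W_\theta)=2M\Lambda$, which proves (b).

*Equality of the mixtures.* The variable $(1+U_1)/2$ has the $\mathrm{Beta}(M,M)$ law. Hence $\Gamma(1+U_1)/2$ and $\Gamma(1-U_1)/2$ are independent gamma variables of shape $M$, and
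$$\mathbb Ee^{\Gamma(a+bU_1)}=\big((1-a)^2-b^2\big)^{-M}\qquad\text{if }a+|b|<1.$$
For $\mathbf s$ with nonpositive entries, take $a=\Lambda\mathbf m_\theta\cdot\mathbf s$ and $b=\Lambda(\mathbf s^{\mathsf T}\Sigma_\theta\mathbf s)^{1/2}$. Then $b\le-a$, and rotation invariance of $\mathbf U$ gives
$$\big(\mathbb Ee^{\mathbf W_\theta\cdot\mathbf s}\big)^{-1/M}=1-2\Lambda\mathbf m_0\cdot\mathbf s+\Lambda^2\mathbf s^{\mathsf T}H\mathbf s-2\theta\gamma\Lambda\big(\mathbf v\cdot\mathbf s-\mathbf s^{\mathsf T}J\mathbf s\big).$$
By (3), the last term vanishes at the points (2) with $\mathbf z\in[0,1]^K$. The two mixtures thus have the same generating function, which proves (a).

*The separation.* Fix $k<l$, and let $\boldsymbol\xi=\boldsymbol\xi(\mathbf e_k-\mathbf e_l)$, so that $\boldsymbol\xi\cdot\mathbf w=\ell_k-\ell_l$. By (4), $\boldsymbol\xi^{\mathsf T}\Sigma_1\boldsymbol\xi=2\gamma/\Lambda$. At $\mathbf W_1$ we have $\ell_k+\ell_l=\Lambda\Gamma(2+Y)$, where $Y$ is linear in $\mathbf U$ and $|Y|<2$. Therefore
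$$\big(\sqrt{\ell_k}-\sqrt{\ell_l}\big)^2\ge\frac{(\ell_k-\ell_l)^2}{2(\ell_k+\ell_l)}=\frac{\Lambda\Gamma\,(\boldsymbol\xi^{\mathsf T}\Sigma_1^{1/2}\mathbf U)^2}{2(2+Y)}.$$
Average over $\mathbf U$ and $-\mathbf U$, using $(2+Y)^{-1}+(2-Y)^{-1}\ge1$ and $\mathbb EU_1^2=1/(2M+1)$. The expectation is at least $\gamma M/(2M+1)$. Summing over pairs gives
$$\mathbb Eh(\mathbf W_1)\ge\gamma\,\frac{2M}{2M+1}\,\kappa .$$
Taking $\gamma$ close to $1$ and $M$ large proves (c). ∎

### B. Proof of Theorem 1(ii)

We construct, for each $\theta\in\{0,1\}$, a random $\mathbf p$ that satisfies $H_\theta$ with probability tending to one. We then show that the two induced laws of the marginal types have total variation distance tending to zero. This implies $e(n,t)\to1$. By passing to subsequences, we may assume that $t$ is bounded or that $t\to\infty$.

If $t$ is bounded, choose disjoint sets $B_0,\dots,B_K$ of $\lfloor n/(K+1)\rfloor$ letters uniformly at random. Let the sensors be independent. Sensor $k$ draws uniformly from $B_k$ with probability $d_\theta/(K(K-1))$, and otherwise from $B_0$. Then $d(\mathbf p)=d_\theta$. With probability tending to one, all $Kt$ measurements are distinct. Given this event, their law does not depend on $\theta$.

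Now suppose $t\to\infty$. Take the priors of Lemma 3 with $\bar h=\mathbb Eh(\mathbf W_1)>(1-\epsilon/2)\kappa$. For a constant $\alpha>0$, set
$$n'=\min\{n-K-1,\lfloor\alpha t\rfloor\},\qquad r=n'/t,\qquad\delta=(1-\epsilon)\kappa\alpha .$$
Put $\beta=0$ if $d_0=0$, and otherwise put
$$\beta=\frac{d_0-\epsilon\kappa r/4}{K(K-1)(1-r\bar\ell)}.$$
Choose $\alpha$ so small that $\alpha K\bar\ell\le1/2$ and $\beta\in[0,1]$ for every $0\le r\le\alpha$.

*The random distribution.* Use $n'$ active letters and $K+1$ further letters $o_0,\dots,o_K$. For each active letter $x$, draw an independent copy $\mathbf W(x)$ of $\mathbf W_\theta$. Independently draw a gamma variable $G$ of shape $t+1$, and let $S=\sum_x|\mathbf W(x)|$. Since $\mathbb E|\mathbf W_\theta|\le K\bar\ell$ and $n'\to\infty$, the law of large numbers gives $\Pr(S<G)\to1$.

If $S\ge G$, define $\mathbf p$ arbitrarily. Otherwise generate each slot as follows.

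1. With probability $W_A(x)/G$, the sensors in $A$ observe $x$ and the others are idle. With the remaining probability $1-S/G$, all sensors are idle.
2. Each idle sensor $k$ independently observes $o_k$ with probability $\beta$, and $o_0$ otherwise.

*The diameter.* Let $\pi_k=G^{-1}\sum_x\ell_k(\mathbf W(x))$ be the probability that sensor $k$ is not idle. Then
$$d(\mathbf p)=\frac1G\sum_xh(\mathbf W(x))+\sum_{k<l}\Big[(1-\beta)\big(\sqrt{1-\pi_k}-\sqrt{1-\pi_l}\big)^2+\beta(2-\pi_k-\pi_l)\Big].$$
We have $\pi_k=r(\bar\ell+o_P(1))$, and the squared term is at most $|\pi_k-\pi_l|$. Consequently
$$d(\mathbf p)=\beta K(K-1)(1-r\bar\ell)+r\big(\theta\bar h+o_P(1)\big).$$

For $\theta=0$ and $d_0>0$, this is at most $d_0$ with probability tending to one. For $\theta=0$ and $d_0=0$, the diameter is exactly zero by Lemma 3(b). For $\theta=1$, with probability tending to one,
$$d(\mathbf p)-d_0\ge(1-3\epsilon/4)\kappa r\ge(1-\epsilon)\kappa\min\{n/t,\alpha\}\ge d_1-d_0 .$$

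*The marginal types.* Realize $G$ as the $(t+1)$th arrival of a unit-rate Poisson process. Given $G$, the first $t$ arrivals, put in random order, are i.i.d. uniform on $[0,G]$. Lay intervals of lengths $W_A(x)$ end to end, starting at $0$, and use these $t$ points to carry out step 1.

On the event $S<G$, the number of slots of kind $(A,x)$ is exactly the number of Poisson arrivals in the corresponding interval. Thus, with probability tending to one, the count vectors of the active letters coincide with $n'$ independent draws from $\mathbb EP_{\mathbf W_\theta}$. This law does not depend on $\theta$, by Lemma 3(a).

The active counts determine how often each sensor is idle. Step 2 therefore produces the remaining counts by a channel that does not depend on $\theta$. The total variation distance between the two laws of the marginal types tends to zero. ∎

## V. A Corrected Hellinger Test

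By (1), it suffices to treat one pair of sensors at a time. In the lemmas below, $\mathbf w\in\mathbb R_+^3$ and
$$\ell_1=w_1+w_3,\qquad\ell_2=w_2+w_3,\qquad c=w_3,\qquad\rho=\sqrt{\ell_1\ell_2}.$$
We seek a function of $(N_1,N_2)$ whose bias for $\rho$ stays, up to a small error, in an interval of length $1/4$.

By (2) and (3), each probability $P_{\mathbf w}(i,j)$ is annihilated by the operator
$$L=\partial_{w_3}-\partial_{w_1}-\partial_{w_2}-\partial_{w_1}\partial_{w_2}.$$
In the coordinates $(\ell_1,\ell_2,c)$ this is $\partial_c-\partial_{\ell_1}\partial_{\ell_2}$. On functions of the form $u(\rho,c)$ it becomes the radial heat operator of the plane:
$$Lu=u_c-\tfrac14\big(u_{\rho\rho}+u_\rho/\rho\big).\tag{5}$$
We first find a solution close to $\rho$, and then approximate it by the expectation of a statistic.

### A. Useful Lemmas

The next two lemmas are proved in Appendix A.

**Lemma 4.** *There is a smooth function $u$ on $\{(\rho,c):0<c<\rho\}$ such that $Lu=0$ and $\rho\le u\le\rho+\frac14$.*

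**Lemma 5.** *Let $\nu$ be a signed measure on $\mathbb R_+^3$ such that $\int(1+|\mathbf w|)\,d|\nu|<\infty$ and $\int P_{\mathbf w}(i,j)\,d\nu=0$ for all $i,j$. Let $f$ be smooth in a neighborhood of $\mathbb R_+^3$, with $Lf=0$ and $f=O(1+|\mathbf w|)$ on $\mathbb R_+^3$. Then $\int f\,d\nu=0$.*

### B. The Correction Term

**Lemma 6.** *For every $\eta>0$ there is a finitely supported function $g$ on pairs of nonnegative integers such that, for all $\mathbf w\in\mathbb R_+^3$,*
$$\Big|\mathbb E_{\mathbf w}\big[\sqrt{N_1N_2}+g(N_1,N_2)\big]-\rho-\tfrac18\Big|\le\tfrac18+\eta(1+|\mathbf w|).$$

*Proof.* In the open orthant, $0<c<\min(\ell_1,\ell_2)\le\rho$. So Lemma 4 defines a solution $u$ there. For $0<\sigma\le1$, let $f(\mathbf w)$ be its value at $\mathbf w+(\sigma,\sigma,\sigma)$. This shift increases $\rho^2$ by at most $4\sigma(1+|\mathbf w|)$. Hence $f$ satisfies the assumptions of Lemma 5, and
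$$0\le f-\rho\le\tfrac14+2\sqrt{\sigma(1+|\mathbf w|)}.\tag{6}$$

Let $f_0(\mathbf w)=\mathbb E_{\mathbf w}\sqrt{N_1N_2}$, which is continuous. Since $\mathbb E(\sqrt{N_k}-\sqrt{\ell_k})^2\le1$, the Cauchy–Schwarz inequality gives $|f_0-\rho|\le\sqrt{\ell_1}+\sqrt{\ell_2}$. Therefore $(f-f_0)/(1+|\mathbf w|)$ belongs to the space $C_0(\mathbb R_+^3)$ of continuous functions vanishing at infinity.

Consider a continuous linear functional on this space that annihilates all the functions $P_{\mathbf w}(i,j)/(1+|\mathbf w|)$. By the Riesz theorem, it is integration against $(1+|\mathbf w|)\,d\nu$ for a measure $\nu$ as in Lemma 5. Then $\int f\,d\nu=0$ by that lemma, and $\int f_0\,d\nu=0$ by Fubini's theorem.

By the Hahn–Banach theorem, there is thus a finitely supported $g$ with
$$\Big|f-f_0-\sum_{i,j}g(i,j)P_{\mathbf w}(i,j)\Big|\le\frac\eta2(1+|\mathbf w|).$$
Combine this with (6), taking $2\sqrt\sigma\le\eta/2$. ∎

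### C. Proof of Theorem 1(i)

With $g$ from Lemma 6, define
$$T_{kl}=\sum_x\Big[\sqrt{N_k(x)N_l(x)}+g\big(N_k(x),N_l(x)\big)-\tfrac18\Big],\qquad\hat d=K(K-1)-\frac2t\sum_{k<l}T_{kl}.$$
The test decides $H_1$ when $\hat d\ge(d_0+d_1)/2$. The implied constants below depend only on $K$ and $g$.

*Mean.* Fix $k<l$, and let $T^{(j)}$ denote $T_{kl}$ computed from the first $j$ slots of an infinite i.i.d. sequence. Let $t'$ be an independent Poisson variable of mean $t$. After $t'$ slots, $(N_k(x),N_l(x))$ has law $P_{\mathbf w(x)}$, where
$$\mathbf w(x)=t\big(\Pr(X_k=x\ne X_l),\ \Pr(X_l=x\ne X_k),\ \Pr(X_k=X_l=x)\big)$$
and $(X_1,\dots,X_K)\sim\mathbf p$. Here $\rho=t\sqrt{p_k(x)p_l(x)}$ and $\sum_x|\mathbf w(x)|\le2t$. Lemma 6 gives
$$\Big|\mathbb ET^{(t')}-t\sum_x\sqrt{p_k(x)p_l(x)}\Big|\le\frac n8+\eta(n+2t).$$

For $i\le j$, adding $j-i$ slots moves each vector $\sqrt{N_k}$ by at most $\sqrt{j-i}$ in Euclidean norm. It also changes at most $2(j-i)$ of the terms involving $g$. Hence
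$$|T^{(j)}-T^{(i)}|\le2\sqrt{j(j-i)}+4\|g\|_\infty(j-i),$$
and so $\mathbb E|T^{(t')}-T^{(t)}|=O(t^{3/4})$. Summing over pairs,
$$|\mathbb E\hat d-d(\mathbf p)|\le\frac{\kappa n}{2t}+K(K-1)\,\eta\Big(\frac nt+2\Big)+O(t^{-1/4}).\tag{7}$$

*Variance.* Deleting a slot in which sensors $k$ and $l$ observe $x$ and $y$ changes $T_{kl}$ by at most
$$\sqrt{N_l(x)/N_k(x)}+\sqrt{N_k(y)/N_l(y)}+4\|g\|_\infty .$$
The squares of these changes sum, over the slots, to at most $3(2+16\|g\|_\infty^2)t$. The Efron–Stein inequality [13, Theorem 3.1] bounds the variance by the expectation of this sum. Thus
$$\operatorname{Var}\hat d=O(1/t).\tag{8}$$

If $t\ge(1+\epsilon)t_*$, then $n/t\le4$, and the first term of (7) is at most $(d_1-d_0)/(2+2\epsilon)$. Fix $\eta$ so small that the first two terms together stay below $(d_1-d_0)/2$ by a positive constant. By (8) and Chebyshev's inequality, both error probabilities tend to zero, uniformly in $\mathbf p$. ∎

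The statistic $\hat d$ can be computed from sums over sensors, as the masking protocol of [1] requires. We may symmetrize $g$. The correction then depends only on how many sensors have $N_k(x)=j$, for each $x$ and each $j$ up to a fixed bound. Releasing these sums is an additional disclosure, and we make no claim about its privacy cost.

## VI. Conclusion

Under unknown dependence, marginal types preserve the optimal type-I error exponent on a fixed alphabet, but they are costly on a large one. For small gaps, the number of measurements they require is asymptotic to $K(K-1)n/(4(d_1-d_0))$. A correction to the plug-in statistic at bounded counts attains this threshold. Types computed on disjoint time blocks avoid the linear cost altogether. We have not determined the threshold for large gaps or found an explicit formula for the correction.

## Appendix A: Proofs of Useful Lemmas

### A. Proof of Lemma 4

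Let $B$ be a planar Brownian motion with generator $\frac14\nabla^2$ and $|B_0|=\rho$. Let $\tau\le c$ be the first time $s$ at which $(|B_s|,c-s)$ leaves the domain of the lemma, and define
$$u(\rho,c)=\mathbb E|B_\tau|.$$
This function is locally bounded. By the strong Markov property it has the mean-value property for space-time Brownian motion, so it is a smooth solution of the heat equation $Lu=0$ [14]. Optional stopping and Jensen's inequality give $u\ge\rho$.

For the upper bound we construct a supersolution. Put
$$x=\rho-c,\qquad y=1-e^{-4x},\qquad V=x-\frac y4>0,\qquad D=c+V=\rho-\frac y4,\qquad\Psi=\frac cD .$$
Then $0<\Psi<1$. In the variables $(\rho,c)$,
$$\Psi_c=\frac{V+cy}{D^2},\qquad\Psi_\rho=-\frac{cy}{D^2},\qquad\Psi_{\rho\rho}=-\frac{4c(1-y)}{D^2}+\frac{2cy^2}{D^3}.$$
Substituting in (5) gives $D^2L\Psi=D+\frac{cy}{4\rho}-\frac{cy^2}{2D}$. Using $\rho=D+y/4$, we obtain
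$$L\Psi-\frac1\rho=\frac{y}{4\rho D^3}\Big[(c+V)\big(V+2c(1-y)\big)-\frac{cy^2}2\Big].\tag{9}$$

Let $q=e^{-2x}$, so that $y=1-q^2$. From $-\ln q\ge(1-q)+\frac12(1-q)^2$ we get
$$4V=-2\ln q-(1-q^2)\ge2(1-q)^2.$$
By the Cauchy–Schwarz inequality,
$$(c+V)(V+cq^2)\ge cV(1+q)^2\ge\frac{cy^2}2 .$$
Hence (9) is nonnegative. Since $L\rho=-1/(4\rho)$, the function $\Phi=\rho+\Psi/4$ satisfies $L\Phi\ge0$ and $\rho\le\Phi\le\rho+\frac14$.

Let $\tau_j\uparrow\tau$ be the exit times from an exhaustion of the domain by relatively compact open sets. Itô's formula gives $\mathbb E\Phi(|B_{\tau_j}|,c-\tau_j)\le\Phi(\rho,c)$. By Fatou's lemma,
$$u(\rho,c)\le\liminf_j\mathbb E|B_{\tau_j}|\le\Phi(\rho,c)\le\rho+\tfrac14 .\qquad∎$$

### B. Proof of Lemma 5

Let $R(\mathbf s)=s_3-s_1-s_2-s_1s_2$, so that $L=R(\partial)$ has formal adjoint $L^*=R(-\partial)$. The transform $\hat\nu(\mathbf s)=\int e^{\mathbf s\cdot\mathbf w}d\nu$ is holomorphic on the tube $\mathcal T=\{\mathbf s:\operatorname{Re}s_j<0\text{ for all }j\}$.

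*Division.* By (2) and the hypothesis, $\hat\nu(z_1-1,z_2-1,z_1z_2-1)=0$ for $|z_1|,|z_2|<1$. The open set where $z_1$, $z_2$ and $z_1z_2$ all have real part below $1$ is star-shaped about the origin. By analytic continuation, $\hat\nu$ vanishes at every zero of $R$ in $\mathcal T$. Since $\partial R/\partial s_3=1$, the quotient $F=\hat\nu/R$ is holomorphic on $\mathcal T$.

For each $\sigma>0$, $F$ is bounded on $\mathcal T_\sigma=\{\mathbf s:\operatorname{Re}s_j\le-\sigma\text{ for all }j\}$. This is clear where $|R|\ge\sigma/2$. Elsewhere, $(s_1,s_2,s_3-R(\mathbf s))$ is a zero of $R$ in $\mathcal T$, so
$$|F(\mathbf s)|\le\sup_{\mathcal T}|\partial\hat\nu/\partial s_3|\le\int|\mathbf w|\,d|\nu|.$$

*Inversion.* Let $\chi$ be a smooth probability density with compact support in the open orthant, and let $\hat\chi$ be its transform. By integration by parts, $F\hat\chi$ decays faster than any power of $\|\mathbf s\|$, uniformly on each $\mathcal T_\sigma$. For $\mathbf a\in(0,\infty)^3$, define
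$$\psi(\mathbf w)=\frac1{(2\pi)^3}\int_{\mathbb R^3}(F\hat\chi)(-\mathbf a+i\boldsymbol\omega)\,e^{(\mathbf a-i\boldsymbol\omega)\cdot\mathbf w}\,d\boldsymbol\omega .$$
This function is smooth, and it does not depend on $\mathbf a$ by Cauchy's theorem. Fourier inversion gives $L^*\psi=\nu*\chi$.

The function $\psi$ and each of its derivatives are $O(e^{\mathbf a\cdot\mathbf w})$, uniformly over $\mathbf a$ with $\min_ja_j\ge\sigma$. Letting one $a_j$ tend to infinity shows that $\psi$ vanishes outside $\mathbb R_+^3$. Taking $\mathbf a=(\sigma,\sigma,\sigma)$ shows that $\psi$ and its derivatives are $O(e^{\sigma|\mathbf w|})$ for every $\sigma>0$.

*Damping.* The equation $Lf=0$ says that $e^{w_1+w_2+w_3}f$ is annihilated by $\partial_{w_3}-\partial_{w_1}\partial_{w_2}$. This property is preserved under the dilation $\mathbf w\mapsto(zw_1,zw_2,z^2w_3)$. Hence, for $0<z<1$,
$$f_z(\mathbf w)=e^{-(1-z)(w_1+w_2)-(1-z^2)w_3}f(zw_1,zw_2,z^2w_3)$$
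also satisfies $Lf_z=0$, and it decays exponentially on $\mathbb R_+^3$.

Let $\zeta$ be smooth, compactly supported and equal to $1$ near the origin. Integration by parts gives $\int f_z\,L^*\big(\zeta(\cdot/j)\psi\big)\,d\mathbf w=0$ for every $j\ge1$. Let $j\to\infty$, using the growth bound on $\psi$ with $\sigma<1-z$. This yields
$$\int f_z\,(\nu*\chi)\,d\mathbf w=0.$$
Finally, let $z\uparrow1$, and then shrink the support of $\chi$ to the origin. Dominated convergence applies in both steps, because $f$ has at most linear growth and $|\nu|$ has a finite first moment. The result is $\int f\,d\nu=0$. ∎

## Appendix B: Proof of Proposition 2

Write $\tilde d$ for the plug-in statistic. The proof of (8), with $g=0$, gives $\operatorname{Var}\tilde d=O(1/t)$. Under a fixed distribution on $K+1$ letters with diameter $d_1$, we have $\tilde d\to d_1$ in probability. It therefore suffices to find null distributions with $\liminf\mathbb E\tilde d>d_1$.

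In both cases we take independent sensors. If a letter has probability $1/t$, the expected square root of its count tends to
$$a=e^{-1}\sum_{j\ge1}\frac{\sqrt j}{j!}=0.7731\ldots.$$

*(a)* Let every sensor give mass $1/t$ to each of $n-1$ letters, and the remaining mass to the last letter. The light letters alone give
$$\liminf\mathbb E\tilde d\ge K(K-1)(1-a^2)r>1.6\,\kappa r.$$

*(b)* Take $K$ disjoint blocks of $m=\lfloor(n-1)/K\rfloor$ letters, and put $q=m/t$, so that $q\to r/K$. Sensor $k$ spreads mass $\beta$ uniformly over block $k$, gives mass $1/t$ to each letter of the other blocks, and puts the remainder on one common letter. Choose $\beta$ by
$$\sqrt\beta=\sqrt q+\sqrt{\frac{d_0}{K(K-1)}}.$$
For small $r$ these are valid distributions, and $d(\mathbf p)=K(K-1)(\sqrt\beta-\sqrt q)^2=d_0$.

Fix $k<l$. By the Cauchy–Schwarz inequality, $\mathbb E\sqrt{\tilde Q_k(x)\tilde Q_l(x)}\le\sqrt{p_k(x)p_l(x)}$ at every letter. On blocks $k$ and $l$, independence improves this bound by the factor $a+o(1)$. These two blocks contribute $2\sqrt{\beta q}$ to $\sum_x\sqrt{p_k(x)p_l(x)}$. By (1),
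$$\liminf\mathbb E\tilde d\ge d_0+2(1-a)\sqrt{(K-1)d_0r}>d_0+0.45\sqrt{(K-1)d_0r}.\qquad∎$$
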